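# Beating a Scaling Law with Few Retrainings: Exact Regret Exponents for Bandits with Systematic Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted improving bandits of Tullii, Merlis and Perchet, an agent sees rewards through a biased model that it may retrain $M$ times in $T$ rounds. Their bias is random, of order $n^{-\alpha/2}$ after a retraining at time $n$. We add a systematic bias, an unknown bounded mixture of power laws $n^{-u}$ with $u\ge\gamma$, where $0<\gamma<\alpha/2\le 1/2$. We ask how much of it can be removed by comparing successive models. For a fixed number of arms and known $\alpha,\gamma,T$, we determine the minimax cumulative and simple regret, up to factors $T^{o(1)}$, for every subpolynomial budget, and for every budget when $\alpha=1$.

With $o(\log T)$ retrainings, comparing models does not improve the exponent. With enough retrainings, the exponent $\gamma$ of the scaling law is replaced by $\sqrt{\gamma(\alpha-\gamma)}$. For simple regret we obtain the whole transition explicitly, in terms of elliptic integrals, and it ends sharply at $M\sim\frac{\alpha-2\gamma}{2\pi}\log T$. For cumulative regret the transition is given by a variational formula, and three times that budget suffices.

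## 1 Introduction

A model that is retrained on a growing dataset becomes more accurate, but often slowly: empirical scaling laws have small exponents [Kaplan et al., 2020]. Retraining is also expensive. Tullii et al. [2025] combined these two facts in a bandit problem. In their Decreasing Biases model, the agent never sees a true reward. It sees a reward shifted by the bias of the current model, and it has $M$ opportunities to replace that model with a better one. The exponent of the scaling law then governs the regret.

Successive models also reveal a trend. If they err in a consistent way, the agent can extrapolate and obtain an estimate more accurate than any model it has trained. Tullii et al. motivate their setting by the possibility of estimating a bias from several batches of data, and they ask whether the rate of improvement can be learned during the interaction. Their biases, however, are centered and redrawn at each retraining, so there is no trend to follow.

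We give the bias such a trend and determine what it is worth. The agent is told neither the exponents nor the amplitudes of the power laws involved, only bounds on them. Each extra retraining gives it another point on the learning curve. But early points are noisy, and points that are close together make extrapolation unstable. This trade-off turns out to be an extremal problem for logarithmic potentials.

### 1.1 Outline and contributions

Throughout, the number of arms is fixed, the agent knows $\alpha$, $\gamma$ and $T$, and the systematic bias is a bounded mixture of power laws with exponents at least $\gamma<\alpha/2$. Let

$$\theta^*=\sqrt{\gamma(\alpha-\gamma)},\qquad c^*=\frac{\alpha-2\gamma}{2\pi}.$$

The following minimax rates hold up to factors $T^{o(1)}$.

- **Small budgets.** If $1\le M=o(\log T)$, the simple regret is $T^{-\gamma}$ and the cumulative regret is $T^{(1-\gamma)/(1-\gamma^{M+1})}$. Using only the latest model is optimal (Theorem 4).
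- **Logarithmic budgets.** If $M\sim c\log T$, the two regrets are $T^{-\theta(c)}$ and $T^{r(c)}$, for exponents that we characterize exactly (Theorems 1 and 2). We compute $\theta(c)$ and an optimal distribution of retraining times explicitly. The function $\theta$ increases strictly from $\gamma$ to $\theta^*$ and becomes constant at $c=c^*$ (Theorem 3).
- **Large budgets.** If $M\ge 3c^*\log T$, the cumulative regret is $T^{1-\theta^*}$. The lower bound requires $M=T^{o(1)}$ or $\alpha=1$ (Theorem 4).

For example, take $\alpha=1$ and $\gamma=0.1$. Every model the agent can train may be wrong by $T^{-0.1}$, which suggests a regret of $T^{0.9}$. The optimal regret is $T^{0.7+o(1)}$, and order $\log T$ retrainings are necessary and sufficient to reach it.

The upper bounds use bandit feedback and retraining times fixed in advance. The lower bounds allow full information and adaptive, randomized retraining.

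Section 2 defines the model. Section 3 gives the estimator, the algorithm and the matching bounds. Section 4 evaluates the exponents. Full proofs are in Appendices A and B.

### 1.2 Related Work

The closest work is Tullii et al. [2025]. In its Decreasing Biases model, the bias contributes the regret exponent $(1-\alpha/2)/(1-(\alpha/2)^{M+1})$. As in batched bandits [Perchet et al., 2016, Gao et al., 2019], this exponent essentially reaches its limit after $\log\log T$ steps. Our small-budget rate is the same expression with $\gamma$ in place of $\alpha/2$, and it is attained by their schedule. The second transition, at $\log T$, has no counterpart there. To handle adaptive schedules we use a pigeonhole argument in the spirit of Gao et al.

Multi-fidelity bandits [Kandasamy et al., 2016] and non-stochastic best-arm identification [Jamieson and Talwalkar, 2016] control a bias through a bound on its size. Lu et al. [2026] let a cheap proxy improve with use, while an accurate source remains available at a higher price. Cella et al. [2020] extrapolate learning curves in a bandit, assuming a single power law with a known exponent. None of these works studies extrapolation under a retraining budget.

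Cancelling biases of known order is Richardson extrapolation; see Bach [2021]. With unknown exponents, fitted scaling laws can be highly ambiguous [Mlodozeniec and Frei, 2026]. A positive mixture of power laws is completely monotone in $\log n$, and Brown and Grabovsky [2024] found the exact stability exponent for extrapolating such functions from a fixed interval. In our problem the interval grows, the noise decays along it, and the number of sampling points is the resource being optimized.

Several classical ideas enter the proofs: the near-optimality of linear estimators of linear functionals [Donoho, 1994], Blaschke products in optimal recovery [Fisher and Micchelli, 1980], and weighted Fekete points and balayage [Saff and Totik, 1997]. Elliptic integrals arise for the same reason as in Zolotarev's problems on two intervals [Akhiezer, 1990]. Complex analysis was used to find exact statistical exponents by Polyanskiy et al. [2017].

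## 2 Setting

Fix $K\ge2$ arms, $\alpha\in(0,1]$ and $\gamma\in(0,\alpha/2)$. Before any round $t\in\{2,\dots,T\}$ the agent may retrain, at most $M$ times in total. Let $n_t$ be the latest retraining time not exceeding $t$, with $n_t=1$ before the first retraining. An *epoch* is a maximal run of rounds with the same $n_t$.

In round $t$ the agent plays an arm $i_t$, earns an unobserved reward of mean $\mu(i_t)$, and observes $o_t(i_t)$, where

$$o_t(i)=\mu(i)+b_i(n_t)+n_t^{-\alpha/2}\,\xi_{n_t}(i)+\varepsilon_t(i).\tag{1}$$

**Assumption 1.** *The means lie in $[-1,1]$. The variables $\xi_n(i)$ and $\varepsilon_t(i)$ are independent, centered and $1$-subgaussian, and the law of $\varepsilon_t(i)$ does not depend on $t$. Each systematic bias has the form*

$$b_i(n)=\int_{[\gamma,\infty)}n^{-u}\,\nu_i(du)$$

*for an unknown signed measure $\nu_i$ of total variation at most $1$.*

**Remark 1.** With $b_i=0$, Equation (1) is the Decreasing Biases observation model of Tullii et al., with independent noise. Mixtures arise when a model serves several groups of users or tasks, each with its own scaling exponent. The case $\alpha=1$ corresponds to the usual sampling fluctuation of a model fitted on $n$ points.

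Let $\mu^*=\max_i\mu(i)$. The cumulative regret is $\mathbb E\sum_{t\le T}(\mu^*-\mu(i_t))$. The simple regret is $\mathbb E[\mu^*-\mu(\hat\imath)]$, where $\hat\imath$ is an arm recommended after round $T$. We write $\mathrm{Cum}(T,M)$ and $\mathrm{Sim}(T,M)$ for their minimax values under Assumption 1, over all randomized strategies that know $\alpha,\gamma,T,M$.

**Notations.** Logarithms are natural. We set

$$L=\log T,\qquad \beta=\alpha/2,\qquad a=\beta-\gamma,$$

so that $c^*=a/\pi$ and $\theta^*=\sqrt{\beta^2-a^2}$. Constants $C$ depend only on $K,\alpha,\gamma$. For $x>0$ and $v\ge0$, let

$$G(x,v)=\log\frac{x+v}{|x-v|}\in[0,\infty].$$

This kernel is symmetric and is unchanged when both arguments are multiplied by the same factor. As a function of $x$, it is convex on each side of $v$ and decreasing to the right of $v$.

A finite positive measure $\rho$ has mass $\|\rho\|$ and potential $U^\rho(x)=\int G(x,v)\,d\rho(v)$. For a finite set $S$, we write $U^S(x)=\sum_{v\in S}G(x,v)$.

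## 3 Budgeted Improving Bandits with Systematic Biases

Let $S=\{v_1,\dots,v_m\}\subset[1,\infty)$ be the logarithms of $m\ge2$ retraining times. Let $\bar o_v(i)$ be the average of $o_t(i)$ over $N_v$ rounds, fixed in advance, of the epoch that starts at $e^v$. Define

$$w_v=e^{\gamma v}\,\frac{\prod_{j=3}^m(v+v_j)}{\prod_{v'\in S\setminus\{v\}}(v-v')},\qquad \hat\mu_S(i)=\frac{\sum_{v}w_v\,\bar o_v(i)}{\sum_v w_v}.\tag{2}$$

For $m=2$ this is the Richardson step that cancels $n^{-\gamma}$. For larger $m$ it suppresses all exponents $u\ge\gamma$ at once.

**Lemma 1.** *The weights satisfy:*

1. *$\left|\sum_v w_ve^{-uv}\right|\le 1/2$ for every $u\ge\gamma$;*
2. *$|w_v|\le\exp\big(\gamma v+U^{S\setminus\{v\}}(v)\big)$;*
3. *$\sum_v w_v\ge C^{-1}(m+\max S)^{-2}\exp\big(\inf_{z>\max S}\{\gamma z+U^S(z)\}\big)$.*

*Moreover, for each arm, with probability at least $1-2T^{-2}$,*

$$|\hat\mu_S(i)-\mu(i)|\le \mathrm{rad}(S):=\frac{1+2\sqrt{L\sum_v w_v^2\,(e^{-\alpha v}+1/N_v)}}{\sum_v w_v}.$$

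The noise in $\bar o_v(i)$ is of order $e^{-\beta v}$. By part 2, the numerator of the radius therefore stays small when $U^{S\setminus\{v\}}(v)\le av$ for all $v\in S$. Part 3 then gives the accuracy.

To pass to exponents, represent a schedule by a measure $\rho$ on $[0,1]$, with $L\,\rho(dv)$ retrainings near time $T^v$. Call a measure $\sigma$ **stable** if

$$U^\sigma(x)\le ax\quad\text{for all }x>0.$$

For $\ell\in(0,1]$, define

$$\Gamma_\ell(\sigma)=\inf_{z>\ell}\{\gamma z+U^\sigma(z)\},\qquad \Theta_\ell(\rho)=\sup\big\{\Gamma_\ell(\sigma):\ \sigma\le\rho,\ \sigma\text{ stable},\ \operatorname{supp}\sigma\subset[0,\ell]\big\}.$$

Thus $\Theta_\ell(\rho)$ describes the accuracy available at time $T^\ell$, and $\gamma\ell\le\Theta_\ell(\rho)\le\beta\ell$. The two regret exponents are

$$\theta(c)=\sup_{\|\rho\|\le c}\Theta_1(\rho),\qquad r(c)=\inf_{\|\rho\|\le c}\ \sup_{0<\ell\le1}\{\ell-\Theta_\ell(\rho)\}.\tag{3}$$

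We also set $\theta(\infty)=\sup_c\theta(c)$.

**Algorithm 1: Successive Elimination with Extrapolation**

*Input:* checkpoints $T_1<\dots<T_J=T$ and sets $S_j\subset[1,\log T_j)$. Initially all arms are active.

1. Retrain at the times $e^v$, for $v\in S_1\cup\dots\cup S_J$.
2. Assign the rounds to the $K$ arms cyclically. Play the assigned arm if it is active, and any active arm otherwise.
3. After round $T_j$, compute $\hat\mu_{S_j}(i)$ for each active arm from its assigned rounds, using the same counts $N_v$ for all arms. Remove the arms whose estimate is more than $2\,\mathrm{rad}(S_j)$ below the largest.
4. At the end, recommend any active arm.

**Theorem 1.** *Let $M/\log T\to c\in(0,\infty)$. Then*

$$\mathrm{Sim}(T,M)\le T^{-\theta(c)+o(1)},\qquad \mathrm{Cum}(T,M)\le T^{r(c)+o(1)}.$$

*Each bound is attained by Algorithm 1 with suitable inputs.*

*Sketch of proof.* (See Appendix A.1.) Take nearly optimal measures in (3). Averaging them over small dilations preserves stability and bounds their densities. They can then be replaced by sets of well-separated retraining times, to which Lemma 1 applies. □

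No other estimator or scheduling rule improves these exponents.

**Theorem 2.** *Let $M/\log T\to c\in(0,\infty)$. Then*

$$\mathrm{Sim}(T,M)\ge T^{-\theta(c)-o(1)},\qquad \mathrm{Cum}(T,M)\ge T^{r(c)-o(1)}.$$

*For any $M=T^{o(1)}$, and for arbitrary $M$ if $\alpha=1$,*

$$\mathrm{Sim}(T,M)\ge T^{-\theta(\infty)-o(1)},\qquad \mathrm{Cum}(T,M)\ge T^{1-\theta(\infty)-o(1)}.$$

*These bounds hold even with full information, Gaussian noise and nonnegative measures $\nu_i$.*

*Sketch of proof.* (See Appendix A.2.) A Gaussian prior on the mixture reduces adaptive schedules to fixed ones. From any fixed schedule we extract a subset $S$ that maximizes an energy. No point can profitably be removed, which makes $S$ stable. No point can profitably be added, which makes the remaining retrainings redundant. A contour integral then shows that no estimator is substantially more accurate than the potential of $S$ allows. □

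## 4 Optimal Schedules and Budget Thresholds

Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals of the first and second kind with modulus $k$. For $0<c<c^*$, let $k\in(0,1)$ be the unique solution of

$$\mathbf K(k)=\frac{a}{2c}.$$

For $c\ge c^*$, let $k=0$. In both cases set $q=1-\mathbf E(k)/\mathbf K(k)$.

**Theorem 3.** *For every $c>0$,*

$$\theta(c)=\min_{z\ge1}\left\{\beta z-a\int_1^z\frac{v^2-q}{\sqrt{(v^2-1)(v^2-k^2)}}\,dv\right\}.\tag{4}$$

*The supremum in (3) is attained by*

$$\rho_k(dv)=\frac a\pi\,\frac{v^2-q}{\sqrt{(1-v^2)(v^2-k^2)}}\,dv,\qquad k<v<1.\tag{5}$$

*The function $\theta$ is strictly increasing on $(0,c^*]$, tends to $\gamma$ as $c\to0$, and equals $\theta^*$ on $[c^*,\infty]$.*

*Sketch of proof.* (See Appendix B.1.) For fixed $z>1$, maximizing $U^\sigma(z)$ over stable measures of mass at most $c$ is a linear program. We exhibit primal and dual solutions. The primal solution $\rho_k$ does not depend on $z$, and Legendre's relation gives its mass. □

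**The shape of the optimal schedule.** For $c<c^*$, the measure (5) places the retrainings between $T^k$ and $T$, most densely near the two ends. A larger budget widens this window. At $c=c^*$ the window covers all time scales, and the quantiles of (5), counted backwards from the horizon, are

$$\log t_j=\sqrt{\log^2T-(\pi j/a)^2}.$$

At that point the stability constraint is tight on all of $[0,1]$, so further retrainings cannot raise the exponent.

Cumulative regret also requires accuracy at intermediate times. This multiplies the saturating budget by at most three.

**Theorem 4.**

1. *If $1\le M=o(\log T)$, then $\mathrm{Sim}(T,M)=T^{-\gamma+o(1)}$ and $\mathrm{Cum}(T,M)=T^{\frac{1-\gamma}{1-\gamma^{M+1}}+o(1)}$.*
2. *For every $c>0$,*
$$1-\theta(c)\ \le\ r(c)\ \le\ 1-\sqrt{\gamma\,\min\{\gamma+2\pi c/3,\ \alpha-\gamma\}}.$$
*In particular, $r(c)<1-\gamma$ for all $c>0$, and $r(c)>1-\theta^*$ for $c<c^*$.*
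3. *If $M\ge3c^*\log T$, and either $M=T^{o(1)}$ or $\alpha=1$, then*
$$\mathrm{Cum}(T,M)=T^{1-\sqrt{\gamma(\alpha-\gamma)}+o(1)}.$$

*Sketch of proof.* (See Appendix B.2.) A set of $o(\log T)$ points has negligible potential, which gives part 1. For part 2, we use rescaled copies of $\rho_0$ at the horizons $T^{1-2^{-j}}$. These copies can share retrainings, so the cost is the integral of the largest of their densities. □

## 5 Conclusion

When the systematic bias is a mixture of power laws, a sequence of retrained models supports decisions that are polynomially more accurate than its best member. The gain begins at order $\log T$ retrainings and saturates at the exponent $\sqrt{\gamma(\alpha-\gamma)}$. Schedules fixed in advance attain the optimal exponents.

Several questions remain. For $c<3c^*$, the exponent $r(c)$ is characterized by (3), but we have no explicit expression for it. Its saturation point is only located in $[c^*,3c^*]$. We have not treated growing $K$, unknown $\gamma$, or polynomial budgets when $\alpha<1$. Finally, the results concern exponents, and the $T^{o(1)}$ factors may matter at practical horizons.

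## A Proofs of Section 3

### A.1 Proof of Theorem 1

We first record a continuity property. Suppose $\sigma_n\to\sigma$ weakly, $\operatorname{supp}\sigma_n\subset[0,\ell_n]$, and $\ell_n\to\ell$ with $\ell_n\le\ell$. Then

$$\liminf_n\Gamma_{\ell_n}(\sigma_n)\ge\Gamma_\ell(\sigma).\tag{6}$$

Indeed, fix $\eta>0$. For $z>\ell_n$ we have $U^{\sigma_n}(z)\ge U^{\sigma_n}(z+2\eta)$, and $U^{\sigma_n}\to U^\sigma$ uniformly on $[\ell+\eta,\infty)$. So the left side of (6) is at least $\Gamma_\ell(\sigma)-2\gamma\eta$.

Fix a measure $\rho$ with $\|\rho\|\le c$ and an integer $J$. Let $\ell_j=j/J$ and $T_j=\lfloor T^{\ell_j}\rfloor$. Choose stable measures $\sigma_j\le\rho$ on $[0,\ell_j]$ with $\Gamma_{\ell_j}(\sigma_j)\ge\Theta_{\ell_j}(\rho)-1/J$. Since $G(x,0)=0$, we may assume that they have no atom at $0$.

**Smoothing.** For $\delta\in(0,1/2)$ and a measure $\sigma$, define $\tilde\sigma$ by

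$$\int f\,d\tilde\sigma=\frac1\delta\int_{1-\delta}^1\int_{[\delta,1]}s\,f(sv)\,d\sigma(v)\,ds.$$

This operation preserves order and does not move the support to the right. It preserves stability because $sU^\sigma(x/s)\le ax$. The measure $\tilde\rho$ has mass at most $(1-\delta/2)c$ and density at most $D=\max\{1,c/\delta^2\}$.

As $\delta\to0$, we have $\tilde\sigma_j\to\sigma_j$ weakly. By (6), we can fix $\delta$ so that $\Gamma_{\ell_j}(\tilde\sigma_j)\ge\Theta_{\ell_j}(\rho)-2/J$ for every $j$. Implied constants below may depend on $c$, $J$ and $\delta$.

**Discretization.** Divide $[0,1]$ into $J\lceil\sqrt L\rceil$ cells of equal length $h$. Divide each cell into $\lceil DLh\rceil$ equal parts, and call their midpoints *candidates*.

For each $j$, select the first $\lfloor L\tilde\sigma_j(I)\rfloor$ candidates of every cell $I\subset[0,\ell_j]$. In the last of these cells, select at least the first two. Let $S_j$ consist of the numbers $\log\lceil T^x\rceil$ for the selected candidates $x$. These $x$ are bounded away from $0$, so rounding moves them by $T^{-\Omega(1)}$, which is negligible compared with their spacing.

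The sets $S_j$ have four properties.

*Budget.* Their union has at most $L\|\tilde\rho\|+2J$ points, which is at most $M$ for large $T$.

*Sample sizes.* Points of the union are $\Omega(1)$ apart, and the points of $S_j$ are $\Omega(1)$ below $\log T_j$. We can therefore take $N_v=\Omega(e^v)$.

*Stability.* Fix $v\in S_j$ and put $x=v/L$. Cells within distance $\sqrt h$ of $x$ contain $O(L\sqrt h)=O(L^{3/4})$ candidates. Each contributes $O(\log L)$ to $U^{S_j\setminus\{v\}}(v)$, as do the two extra points. On any other cell, $G(x,\cdot)$ varies by at most $2\sqrt h$, because $|\partial_yG(x,y)|\le2/|x-y|$. Hence, uniformly in $v$,

$$U^{S_j\setminus\{v\}}(v)\le L\,U^{\tilde\sigma_j}(x)+o(L)\le av+o(L).$$

*Accuracy.* The measures $L^{-1}\sum_{v\in S_j}\delta_{v/L}$ converge weakly to $\tilde\sigma_j$, and $\max S_j/L\to\ell_j$. By (6),

$$\inf_{z>\max S_j}\{\gamma z+U^{S_j}(z)\}\ge L\,\Gamma_{\ell_j}(\tilde\sigma_j)-o(L).$$

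Lemma 1 now gives $|w_v|\le e^{\beta v}T^{o(1)}$. Since $\alpha\le1$, it follows that

$$\mathrm{rad}(S_j)\le T^{-\Theta_{\ell_j}(\rho)+2/J+o(1)}.$$

**Regret.** Define each estimate from the values $o_t(i)$ on the rounds assigned to arm $i$, whether or not the arm is active. For active arms this agrees with the algorithm. With probability at least $1-2KJT^{-2}$, all estimates lie within their radii. On that event no optimal arm is removed, and every arm that survives checkpoint $j$ has gap at most $4\,\mathrm{rad}(S_j)$.

The simple regret is thus at most $4\,\mathrm{rad}(S_J)+O(T^{-2})$. The cumulative regret is at most

$$2T_1+4\sum_{j<J}T_{j+1}\,\mathrm{rad}(S_j)+O(1)\le T^{\sup_\ell\{\ell-\Theta_\ell(\rho)\}+3/J+o(1)}.$$

Optimizing over $\rho$ and letting $J\to\infty$ proves both bounds. □

### A.2 Proof of Theorem 2

Let all noise variables be standard Gaussian. Arms $2,\dots,K$ have mean $0$ and no systematic bias. Set $d=\lceil3(L+1)\rceil$ and $Q=2d^2+1$, and let $u_1,\dots,u_Q$ be equally spaced in $[\gamma,\beta]$, endpoints included. Give arm 1 the random bias

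$$b_1(n)=\frac1{2Q}\sum_{l=1}^Q\Big(1+\frac{\chi_l}{Q}\Big)(en)^{-u_l},$$

where the $\chi_l$ are independent standard Gaussians. For large $T$, the event $\max_l|\chi_l|\le Q$ has probability at least $1-T^{-2}$. On it, $b_1$ satisfies Assumption 1 with a nonnegative measure.

A *schedule* is a deterministic sequence $(n_t)_{t\le T}$ with at most $M$ retrainings. Let $Z_t$ be $o_t(1)$ minus the prior mean of $b_1(n_t)$. For a fixed schedule, $(Z_1,\dots,Z_t)$ is Gaussian with mean $\mu(1)\mathbf 1$ and some covariance $\Sigma_t$. Define

$$V_t=\big(\mathbf 1^\top\Sigma_t^{-1}\mathbf 1\big)^{-1}=\min\Big\{\operatorname{Var}\Big(\sum_{s\le t}y_sZ_s\Big):\ \sum_{s\le t}y_s=1\Big\}.$$

This depends only on $n_1,\dots,n_t$, is nonincreasing in $t$, and is at most $3$. We use three lemmas, proved in Appendix A.3.

**Lemma 2.** *Let $\delta_T=\min\sqrt{V_T}$ and $R_T=\min\max_{t\le T}t\sqrt{V_t}$, with both minima taken over schedules. For large $T$, even with full information,*

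$$\mathrm{Sim}(T,M)\ge\frac{\delta_T}8-T^{-2},\qquad \mathrm{Cum}(T,M)\ge\frac{R_T}{16(1+\log_2T)^2}-T^{-1}.$$

**Lemma 3.** *Every finite nonempty set $X\subset[1,\infty)$ has a nonempty subset $S$ such that:*

1. *$U^S(x)\ge ax$ for all $x\in X$;*
2. *$\sum_{v\in S}\min\{G(x,v),H\}\le ax+2H$ for all $x,H>0$;*
3. *$|S|\le1+\frac a2\max X$.*

**Lemma 4.** *Fix a schedule and a time $t$. Let $X_t=\{1+\log n_s:s\le t\}$, and let $S\subset X_t$ be given by Lemma 3. For every $z>\max X_t$,*

$$\sqrt{V_t}\ge\frac{\exp\big(-\gamma z-U^S(z)\big)}{C\,z^{3/2}\,\big(Q^2+\sqrt{M+1}\big)}.$$

*If $\alpha=1$, then $M+1$ may be replaced by $\log(T+1)$.*

To a finite set $X\subset[1,L+1]$, associate the measure on $[0,1]$ that puts mass $1/(L+1)$ at each point $x/(L+1)$ with $x\in X$.

Suppose $M/L\to c$. Take a sequence of horizons along which $\log R_T/L$ tends to its lower limit, together with schedules attaining $R_T$. Along a subsequence, the measures of the sets $X_T$ converge weakly to some $\rho$ with $\|\rho\|\le c$.

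Fix $\ell\in(0,1]$ and let $t=\lfloor T^\ell\rfloor$. Along a further subsequence, the measures of the subsets $S\subset X_t$ converge to some $\sigma\le\rho$ supported on $[0,\ell]$. The function $\min\{G(x,\cdot),H\}$ is continuous, so Lemma 3(2) gives

$$\int\min\{G(x,v),H\}\,d\sigma(v)\le ax.$$

Letting $H\to\infty$ shows that $\sigma$ is stable.

For any $z>\ell$, Lemma 4 at the point $z(L+1)$ gives $\sqrt{V_t}\ge T^{-\gamma z-U^\sigma(z)-o(1)}$. Therefore

$$\liminf_T\frac{\log R_T}{L}\ge\ell-\Gamma_\ell(\sigma)\ge\ell-\Theta_\ell(\rho).$$

The measure $\rho$ does not depend on $\ell$, so this lower limit is at least $r(c)$. The same argument with $\ell=1$, applied to schedules attaining $\delta_T$, gives $\delta_T\ge T^{-\theta(c)-o(1)}$.

Now suppose only that $M=T^{o(1)}$ or $\alpha=1$. The denominator in Lemma 4 is still $T^{o(1)}$. By Lemma 3(3), the measures of the subsets $S\subset X_T$ have bounded mass. They again have a stable subsequential limit $\sigma$, and $\Gamma_1(\sigma)\le\theta(\infty)$. Thus $\delta_T\ge T^{-\theta(\infty)-o(1)}$, and $R_T\ge T\delta_T$.

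Lemma 2 completes the proof in both cases. □

### A.3 Proofs of the Lemmas

#### A.3.1 Proof of Lemma 1

Let

$$f(z)=\frac{\prod_{j=3}^m(z+v_j)}{\prod_{j=1}^m(z-v_j)}.$$

Then $\sum_vw_ve^{-uv}$ is the sum of the residues of $e^{-(u-\gamma)z}f(z)$.

*Part 1.* For $u\ge\gamma$, the exponential is bounded by $1$ in the right half-plane, and $f(z)=O(|z|^{-2})$. We may therefore move the contour to the imaginary axis. There $|f(iy)|\le(1+y^2)^{-1}$, so the sum is at most $\frac1{2\pi}\int(1+y^2)^{-1}dy=\frac12$ in absolute value.

*Part 2.* From (2),

$$|w_v|=\frac{2v}{(v+v_1)(v+v_2)}\,e^{\gamma v+U^{S\setminus\{v\}}(v)},$$

and the first factor is at most $1$.

*Part 3.* Put $\Psi(z)=ze^{\gamma z}f(z)$. For real $z>\max S$ and $|\zeta|=1$, we have $\Psi(z\zeta)/\Psi(z)=\mathbb E\,\zeta^Y$, where

$$Y=1+\mathrm{Poisson}(\gamma z)+\sum_{j=3}^m\mathrm{Bernoulli}\Big(\frac z{z+v_j}\Big)-\sum_{j=1}^m\mathrm{Geom}_j.$$

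The summands are independent, and $\mathrm{Geom}_j$ is geometric on $\{1,2,\dots\}$ with mean $z/(z-v_j)$. Integrating over the circle of radius $z$ gives

$$\sum_vw_v=\Psi(z)\,\mathbb P(Y=0).$$

As $z$ goes from $\max S$ to $\infty$, the mean of $Y$ goes continuously from $-\infty$ to $\infty$. Choose $z$ with $\mathbb EY=0$. Then

$$\gamma z\le\sum_j\frac z{z-v_j}\le\gamma z+m.$$

If $z\ge2\max S$, the middle sum is at most $2m$. So in all cases $z\le C(m+\max S)$. Also

$$\operatorname{Var}Y\le(\gamma z+m)+(\gamma z+m)^2\le C(m+\max S)^2.$$

The mass function $p$ of $Y$ is log-concave, being a convolution of log-concave sequences. Apply Jensen's inequality to the piecewise linear extension of $\log p$. Combined with the entropy bound for integer-valued variables [Cover and Thomas, 2006, Chapter 8], this gives

$$\log p(0)\ge\mathbb E\log p(Y)\ge-\tfrac12\log\big(2\pi e(\operatorname{Var}Y+\tfrac1{12})\big).$$

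Finally, $\Psi(z)\ge e^{\gamma z+U^S(z)}/(4z)$. This proves part 3.

*Concentration.* By part 1, $|\sum_vw_vb_i(e^v)|\le1/2$. The remaining part of $\sum_vw_v(\bar o_v(i)-\mu(i))$ is centered and subgaussian, with variance proxy $\sum_vw_v^2(e^{-\alpha v}+1/N_v)$. The subgaussian tail bound gives the claim. □

#### A.3.2 Proof of Lemma 2

Fix a strategy. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the interaction when $\mu(1)=0$ and $\mu(1)=\pm\epsilon$, averaged over the prior. The strategy's random seed and the observations of the other arms are independent of the variables of arm 1, and have the same law in all three cases. Given them, $n_t$ is a function of $Z_1,\dots,Z_{t-1}$.

The conditional law of $Z_t$ given the past is therefore the one from the fixed-schedule Gaussian model, evaluated at the realized $n_1,\dots,n_t$. For a fixed schedule, the Kullback–Leibler divergence through round $t$ is $\epsilon^2/(2V_t)$. The conditional divergences do not depend on the observed values. Hence round $t$ contributes

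$$\tfrac{\epsilon^2}{2}\big(V_t^{-1}-V_{t-1}^{-1}\big),\qquad V_0^{-1}:=0.$$

Fix $t$ and $\delta>0$, and suppose the event $A=\{V_t\ge\delta^2\}$ has $\mathbb P_0(A)\ge p>0$. Stop the interaction after round $t$, or just before observing the first round $s$ with $V_s<\delta^2$. This is allowed because $V_s$ is determined before $Z_s$ is seen.

The divergences telescope, so the stopped laws satisfy $\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)\le\epsilon^2/(2\delta^2)$. Take $\epsilon=p\delta/2$, which is at most $1$ since $\delta^2\le3$. By Pinsker's inequality, both total variation distances are at most $p/4$.

*Simple regret.* Take $t=T$, $\delta=\delta_T$ and $p=1$. Then $\mathbb P_+(\hat\imath\ne1)+\mathbb P_-(\hat\imath=1)\ge1/2$. One of the two Bayes regrets is at least $\epsilon/4=\delta_T/8$.

*Cumulative regret.* Since $V_t$ is nonincreasing, every schedule has a power of two $t\le T$ with $t\sqrt{V_t}\ge R_T/2$. So some fixed $t$ works above with $\delta=R_T/(2t)$ and $p=1/(1+\log_2T)$. Let $N$ count the pulls of arm 1 up to round $t$. Then

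$$\mathbb E_+[\mathbb 1_A(t-N)]+\mathbb E_-[\mathbb 1_AN]\ge t\,\mathbb P_0(A)-tp/2\ge tp/2.$$

One of the two Bayes regrets is at least $\epsilon tp/4=p^2R_T/16$.

The event $\max_l|\chi_l|>Q$ contributes at most $T^{-2}$ to the simple regret and $T^{-1}$ to the cumulative regret. Removing it proves the lemma. □

#### A.3.3 Proof of Lemma 3

Choose $S\subset X$ to maximize

$$a\sum_{v\in S}v-\sum_{v,v'\in S,\ v<v'}G(v,v').$$

Singletons have positive value, so $S$ is nonempty. Adding a point cannot increase the value, which proves part 1 on $X\setminus S$. On $S$ the potential is infinite. Removing a point cannot increase the value either, so

$$U^{S\setminus\{v\}}(v)\le av\qquad\text{for all }v\in S.\tag{7}$$

For part 2, let $v<v'$ be consecutive points of $S\cup\{0\}$. The function $U^{S\setminus\{v,v'\}}$ is convex on $[v,v']$. It is at most $ax$ at both endpoints, by (7) and because it vanishes at $0$. So it is at most $ax$ on the whole interval, and the omitted terms add at most $2H$. For $x\ge v=\max S$, use (7) and the fact that $U^{S\setminus\{v\}}$ is nonincreasing there.

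For part 3, apply (7) to $v=\min S$, using $G(v,v')\ge2v/v'\ge2v/\max X$. □

#### A.3.4 Proof of Lemma 4

Write $X=X_t$. Take coefficients $y_s$ attaining $V_t$, and let $w_x$ be their sum over the epoch indexed by $x\in X$. Then $\sum_xw_x=1$. Put

$$F(u)=\sum_xw_xe^{-ux},\qquad A=\sum_x|w_x|e^{-\beta x}.$$

**Step 1: $F$ and $A$ are controlled by $V_t$.** Let epoch $x$ start at time $n(x)$ and contain $\lambda(x)$ rounds up to time $t$. By independence,

$$V_t\ge\frac1{4Q^4}\sum_lF(u_l)^2+\sum_xw_x^2\Big(n(x)^{-\alpha}+\frac1{\lambda(x)}\Big).$$

Hence $\max_l|F(u_l)|\le2Q^2\sqrt{V_t}$. By Cauchy–Schwarz,

$$A^2\le V_t\sum_x\frac{\lambda(x)}{\lambda(x)+n(x)^\alpha}\le(M+1)V_t.$$

If $\alpha=1$, each summand is at most $\log\frac{n(x)+\lambda(x)}{n(x)}$, and the sum telescopes to at most $\log(T+1)$.

Let $F_d$ be the Taylor polynomial of $F$ at $\beta$, of degree $d$. On $[\gamma,\beta]$ we have $(\beta-u)x\le(L+1)/2$, so

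$$|F-F_d|\le A\,e^{(L+1)/2}(e/6)^{d+1}\le A.$$

Markov's polynomial inequality gives $\sup|F_d'|\le(2d^2/a)\sup|F_d|$ on this interval. Every point of it is within $a/(4d^2)$ of some $u_l$. Therefore $\sup|F_d|\le2\max_l|F_d(u_l)|$, and

$$\sup_{[\gamma,\beta]}|F|\le2\max_l|F(u_l)|+3A.$$

For $u\ge\beta$ we have $|F(u)|\le Ae^{-(u-\beta)}$, since every $x$ is at least $1$. Together,

$$\|F\|_{L^2(\gamma,\infty)}+A\le C\big(Q^2+\sqrt{M+1}\big)\sqrt{V_t},\tag{8}$$

with the stated replacement when $\alpha=1$.

**Step 2: they cannot both be small.** Let

$$B(\zeta)=\prod_{v\in S}\frac{\zeta-v}{\zeta+v},\qquad \Phi(\zeta)=\frac{e^{\gamma\zeta}}{B(\zeta)},\qquad \Lambda=e^{\gamma z+U^S(z)}.$$

By Lemma 3(1), $|B(x)|\le e^{-ax}$ for $x\in X$. On the imaginary axis, $|B|=|\Phi|=1$. We also have $|\Phi|\le\Lambda$ on the circle $|\zeta|=z$, and $|\Phi|\le e\Lambda$ on the circle $|\zeta|=z+2$.

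Write $\Phi=P+E$, where $P$ is the sum of the principal parts at the points of $S$ and $E$ is entire. Cauchy's formula, on the larger and the smaller circle respectively, gives

$$|E(\zeta)|\le e(z+2)\Lambda\quad\text{for }|\zeta|\le z+1,\qquad |P(\zeta)|\le\frac{z\Lambda}{|\zeta|-z}\quad\text{for }|\zeta|\ge z+1.$$

Using $|P(iy)|\le1+|E(iy)|$ for $|y|\le z+1$, we obtain $\int|P(iy)|^2dy\le Cz^3\Lambda^2$.

The function $BP$ is rational, vanishes at infinity, and has only simple poles, at the points $-v$. So it is the Laplace transform of a finite sum $\psi$ of decaying exponentials. By Plancherel's theorem, $\|\psi\|_{L^2(0,\infty)}\le Cz^{3/2}\Lambda$.

Now multiply the identity $e^{\gamma x}=B(x)P(x)+B(x)E(x)$ by $w_xe^{-\gamma x}$ and sum over $X$:

$$1=\int_0^\infty F(\gamma+u)\,\psi(u)\,du+\sum_xw_xe^{-\gamma x}B(x)E(x)\le Cz^{3/2}\Lambda\big(\|F\|_{L^2(\gamma,\infty)}+A\big).$$

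The last step uses $\gamma+a=\beta$. Combining this with (8) proves the lemma. □

## B Proofs of Section 4

### B.1 Proof of Theorem 3

We compute potentials by the following rule. Let $D(y)$ be analytic outside $[k^2,1]$, real on the rest of the real axis, and zero at infinity. Suppose it has smooth boundary values on the open cut and at most inverse square-root singularities at its ends. Suppose also that

$$\omega(dv)=-\pi^{-1}\operatorname{Im}D(v^2+i0)\,dv$$

is a positive measure on $(k,1)$. Cauchy's formula gives

$$D(y)=-\int\frac{2v}{v^2-y}\,d\omega(v).$$

Since $\partial_xG(x,v)=2v/(v^2-x^2)$, the Sokhotski–Plemelj formula yields

$$(U^\omega)'(x)=-\operatorname{Re}D(x^2+i0),\qquad x>0,\ x\notin\{k,1\}.\tag{9}$$

In both uses below, the density of $\omega$ belongs to $L^{3/2}$. Hence $U^\omega$ is continuous and tends to $0$ at $0$.

**The measure $\rho_k$.** For $k>0$, the substitution $x=k\sin\phi$ gives

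$$\int_0^k\frac{q-x^2}{\sqrt{(1-x^2)(k^2-x^2)}}\,dx=q\,\mathbf K(k)-\big(\mathbf K(k)-\mathbf E(k)\big)=0.\tag{10}$$

In particular $0<q<k^2$, so $\rho_k$ is positive. Let $k'=\sqrt{1-k^2}$. The substitution $v^2=1-k'^2\sin^2\phi$ gives

$$\|\rho_k\|=\frac a\pi\big(\mathbf E(k')-q\,\mathbf K(k')\big)=\frac{a}{2\mathbf K(k)}=c,$$

where we used Legendre's relation

$$\mathbf E(k)\mathbf K(k')+\mathbf E(k')\mathbf K(k)-\mathbf K(k)\mathbf K(k')=\pi/2.$$

For $k=0$ we have $q=0$, and direct integration gives $\|\rho_0\|=a/\pi=c^*$.

Apply (9) to

$$D(y)=\frac{a(y-q)}{\sqrt{(y-1)(y-k^2)}}-a,$$

with the square root asymptotic to $y$ at infinity. The associated measure is $\rho_k$. The function $\varphi(x)=ax-U^{\rho_k}(x)$ therefore satisfies

$$\varphi'(x)=\begin{cases}\dfrac{a(q-x^2)}{\sqrt{(1-x^2)(k^2-x^2)}},&0<x<k,\\[2mm]0,&k<x<1,\\[1mm]\dfrac{a(x^2-q)}{\sqrt{(x^2-1)(x^2-k^2)}},&x>1.\end{cases}$$

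By (10), $\varphi$ is positive on $(0,k)$, zero on $[k,1]$, and positive beyond $1$. Thus $\rho_k$ is stable.

Since $\gamma z+U^{\rho_k}(z)=\beta z-\varphi(z)$, the right side of (4) equals $\Gamma_1(\rho_k)$. The minimum is attained at some $z>1$, because $\varphi'(1+)=\infty$ and the objective is at least $\gamma z$.

**A dual certificate.** Fix $z>1$, and let $s(y)=\sqrt{(y-k^2)/(y-1)}$ with the principal square root. Apply (9) to

$$D(y)=\frac{2z}{z^2-y}\left(\frac{s(y)}{s(z^2)}-1\right),$$

whose singularity at $y=z^2$ is removable. On the upper side of the cut, $s(y)=-i\sqrt{(y-k^2)/(1-y)}$. So the associated measure $\omega$ has positive density on $(k,1)$. For $x\in(0,1)\setminus\{k\}$,

$$\frac{d}{dx}\big(G(z,x)-U^\omega(x)\big)=\frac{2z}{z^2-x^2}\cdot\frac{\operatorname{Re}s(x^2+i0)}{s(z^2)}.$$

This is positive on $(0,k)$ and zero on $(k,1)$. Hence there is a constant $\kappa\ge0$, equal to $0$ when $k=0$, such that

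$$G(z,x)\le\kappa+U^\omega(x)\quad\text{on }[0,1],\qquad\text{with equality on }[k,1].$$

Let $\sigma$ be any stable measure on $[0,1]$ of mass at most $c$. By the symmetry of $G$,

$$U^\sigma(z)\le\kappa\|\sigma\|+\int U^\sigma\,d\omega\le\kappa c+a\int x\,d\omega(x)=U^{\rho_k}(z).\tag{11}$$

The last equality holds because both inequalities are equalities for $\sigma=\rho_k$. Since $z>1$ was arbitrary, $\theta(c)=\Gamma_1(\rho_k)$. This proves (4) and the optimality of (5).

**The shape of $\theta$.** For $c\ge c^*$, formula (4) becomes

$$\theta(c)=\min_{z\ge1}\big\{\beta z-a\sqrt{z^2-1}\big\}=\sqrt{\beta^2-a^2}=\theta^*.$$

Let $c_1<c_2\le c^*$, with moduli $k_1>k_2$. Apply (11) for $c_2$, at its minimizing point $z$, with $\sigma=\rho_{k_1}$. The inequality is strict, because $U^\sigma(x)<ax$ on $(k_2,k_1)$ and $\omega$ charges that interval. Thus $\theta(c_1)<\theta(c_2)$.

Finally, $\gamma\le\theta(c)\le\gamma z+c\,G(z,1)$ for every $z>1$. So $\theta(c)\to\gamma$ as $c\to0$. □

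### B.2 Proof of Theorem 4

**Part 1, upper bounds.** Put $r_M=(1-\gamma)/(1-\gamma^{M+1})$. Following Tullii et al. [2025], define

$$t_j=\big\lceil T^{\,r_M(1-\gamma^j)/(1-\gamma)}\big\rceil,\qquad 0\le j\le M+1,$$

and retrain at $t_1,\dots,t_M$, ignoring repetitions. Then $t_0=1$, $t_{M+1}=T$ and $t_{j+1}\le2T^{r_M}t_j^\gamma$.

Restart UCB in each epoch. Conditionally on the random biases, an epoch of length $n$ is an ordinary subgaussian bandit, with some gaps $\Delta_i$. The regret of UCB with respect to these biased means is at most $8\sqrt{Kn\log n}+3\sum_i\Delta_i$ [Lattimore and Szepesvári, 2020, Theorem 7.2].

In the epoch starting at $t_j$, the largest absolute bias has expectation at most $Ct_j^{-\gamma}$. Passing to the true means thus adds at most $Ct_{j+1}t_j^{-\gamma}\le CT^{r_M}$. The total regret is at most

$$C(M+1)\big(T^{r_M}+\sqrt{TL}\big)=T^{r_M+o(1)},$$

since $r_M>1/2$.

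For simple regret, retrain once at $\lceil T/2\rceil$, sample the arms equally afterwards, and recommend the empirical best. The regret is at most $CT^{-\gamma}$.

**Part 1, lower bounds.** Apply Lemma 4 with $z=\max X_t+M+1$. Since $|S|\le M+1$ and $M=o(L)$,

$$U^S(z)\le(M+1)\log\Big(1+\frac{2(L+1)}{M+1}\Big)=o(L).$$

Hence $\sqrt{V_t}\ge n_t^{-\gamma}\,T^{-o(1)}$, uniformly over schedules and times. In particular, $\delta_T\ge T^{-\gamma-o(1)}$.

For any schedule, let $R=\max_t t\,n_t^{-\gamma}\ge1$. An epoch starting at time $n$ ends by time $Rn^\gamma$, so the next one starts by time $2Rn^\gamma$. Iterating over at most $M+1$ epochs gives

$$T\le(2R)^{1+\gamma+\dots+\gamma^M}.$$

Thus $R\ge T^{r_M}/2$, and $R_T\ge T^{r_M-o(1)}$. Lemma 2 gives both lower bounds.

**Part 2.** Taking $\ell=1$ in (3) gives $r(c)\ge1-\theta(c)$.

For the upper bound, set

$$a'=\min\{a,\pi c/3\},\qquad \vartheta=\sqrt{\gamma(\gamma+2a')}\le\tfrac12,\qquad \ell_j=1-2^{-j}.$$

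For $j\ge1$, let $\sigma_j$ have density $\frac{a'}{\pi}\,v/\sqrt{\ell_j^2-v^2}$ on $(0,\ell_j)$. Rescaling the case $k=0$ of Appendix B.1 gives

$$U^{\sigma_j}(x)=a'\Big(x-\sqrt{(x^2-\ell_j^2)_+}\Big).$$

So $\sigma_j$ is stable, and $\Gamma_{\ell_j}(\sigma_j)=\vartheta\ell_j$.

Let $\rho$ agree with $\sigma_j$ on $(\ell_{j-1},\ell_j)$ for each $j\ge1$. For fixed $v$, the expression $v/\sqrt{\ell^2-v^2}$ decreases in $\ell>v$. Hence $\rho\ge\sigma_j$ for every $j$. Its mass is

$$\|\rho\|=\frac{a'}\pi\sum_{j\ge1}\sqrt{\ell_j^2-\ell_{j-1}^2}\le\frac{a'}\pi\Big(\frac12+\sum_{j\ge2}2^{(1-j)/2}\Big)<\frac{3a'}\pi\le c.$$

For $\ell_j<\ell\le\ell_{j+1}$ with $j\ge0$, we have $\Theta_\ell(\rho)\ge\vartheta\ell_j$. Therefore

$$\ell-\Theta_\ell(\rho)\le\ell_{j+1}-\vartheta\ell_j=1-\vartheta-2^{-j}\big(\tfrac12-\vartheta\big)\le1-\vartheta.$$

Also $\Theta_1(\rho)\ge\sup_j\vartheta\ell_j=\vartheta$. Thus $r(c)\le1-\vartheta$, which is the stated bound. The two strict inequalities follow from $\vartheta>\gamma$ and Theorem 3.

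**Part 3.** By part 2, $r(3c^*)\le1-\theta^*$. Theorem 1, applied with $\lceil3c^*L\rceil\le M$ retrainings, gives the upper bound. Theorem 2, together with $\theta(\infty)=\theta^*$ from Theorem 3, gives the lower bound. □
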